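\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Message Coverage Above the Mean Field Limit in Dynamic Peer-to-Peer Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Instantaneous Message Exchange (IME) model, peers that are online together merge their buffers and keep the $k$ newest messages. The mean field analysis of this model behaves as if an always-online server were present. We ask whether such a server can lower coverage, and by how much. We consider one Poisson source and $N$ independent peers with exponential online and offline times. For identical peers we find the exact leading correction to the mean field coverage. It is exponentially small in $N$ and positive for all rates and buffer sizes, so beyond some population size each additional peer lowers the coverage of every existing receiver. For peers with different rates the effect is large: the worst factor by which a server can divide a receiver's coverage is $\ln N+O(\ln\ln N)$, for every $k$. There are also systems, in which only the source has different rates, where all receivers lose a factor of at least $(\frac12-o(1))\ln N$.
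\end{abstract}

\section{Introduction}

A peer in a peer-to-peer network can learn a message only from a peer that is online at the same time. When a source produces a stream of messages and buffers are finite, newer messages displace older ones and each peer sees only part of the stream. We call the fraction that it sees its \emph{coverage}. The obvious ways to improve coverage are to recruit more peers or to install a \emph{server}, meaning an extra peer that follows the same rules and never goes offline. Either change leaves every buffer at least as recent at every moment.

However, a peer with a more recent buffer need not have seen more messages. As an example, let buffers hold one message. One peer leaves with message 1, another leaves with message 2, and then the source leaves. A receiver arrives, and the two peers return in the order in which they left. The receiver gets both messages. A server would have given it message 2 on arrival, and message 1 would have been skipped. A server also rescues messages that would otherwise be lost, so the example does not tell us what happens on average.

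\subsection{Coverage above the mean field}

Harwood and Ohrimenko~\cite{ho} introduced the IME model to isolate the limits that churn places on coverage when communication is ideal. Their mean field analysis adds a second idealization: the online population never empties, just as if a server were present. We ask whether this too is a best case.

Let $c$ be the coverage of a given receiver among $N$ peers, and $c_\infty$ its coverage after a server is added. With a single Poisson source and independent exponential churn we prove the following, for every buffer size $k$.
\begin{itemize}
\item If the peers are identical and offline with probability $q$, then $c=c_\infty+(K+o(1))q^{N-2}$ as $N\to\infty$, with an explicit $K>0$ (Theorem~\ref{t1}). The mean field limit is always approached from above.
\item Whatever the rates of the peers and of the messages, $c\le(\ln N+O(\ln\ln N))\,c_\infty$ (Theorem~\ref{t2}).
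\item The leading term $\ln N$ is attained for suitable rates. A factor $\frac12\ln N-O(\ln\ln N)$ can be attained by all receivers at once (Theorem~\ref{t3}).
\end{itemize}

\subsection{Related work}

The closest work is~\cite{ho}. Its equations approximate our $c_\infty$, in part by replacing session lengths with their means, and are compared with finite systems by simulation. Heterogeneous churn was modeled by Yao et al.~\cite{yao}, and epidemics with finite buffers by Lindemann and Waldhorst~\cite{lw}. Refined mean field methods give corrections of order $1/N$ to the coverage of another gossip protocol~\cite{glm}. The correction found here is smaller than every power of $1/N$.

Other related work concerns the age of information. Yates~\cite{yates} computes the age in gossip networks that keep the newest version, and Bedewy, Sun and Shroff~\cite{bss} show that preemptively serving the newest update minimizes age over exponential links. Kam et al.~\cite{kam} study updates that become obsolete by being overtaken, which is the mechanism behind our results. In the IME model age can only improve when a peer is added, so it does not detect our effect. Added resources are known to do harm in road networks~\cite{braess} and in paging~\cite{belady}. We know of no earlier result of this kind for coverage in the IME model, nor of a bound on its size.

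Several of our tools are standard. Our stamps are the vector clock entries used in~\cite{kkw}, and our trips are the delay-optimal paths of~\cite{cmmd} or minimal trips of~\cite{lcf}. A random order of $M$ items has on average $H_M=\sum_{i\le M}1/i$ records~\cite{renyi}, a fact that Cohen~\cite{cohen} used to count the updates of a propagating minimum. With unequal rates the order is far from uniform, and most of the work in Theorem~\ref{t2} goes into showing that no choice of rates can exploit this.

\subsection{Organization}

Section~\ref{model} sets up the model and treats identical relays. Section~\ref{upper} bounds the coverage for arbitrary rates, and Section~\ref{lower} gives the extremal populations. Section~\ref{concl} concludes. Each theorem is stated at the end of the derivation that proves it. Table~\ref{notation} collects the notation.

\begin{table}[htbp]
\caption{Notation}\label{notation}
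\begin{center}
\begin{tabular}{cl}\hline\hline
$s$, $r$ & source and receiver\\
$N$, $M$ & number of peers, number of relays ($M=N-2$)\\
$\lambda_j$, $\mu_j$ & arrival and departure rates of peer $j$\\
$p_j$, $q_j$ & $\lambda_j/(\lambda_j+\mu_j)$ and $1-p_j$\\
$\Lambda$ & sum of the arrival rates of the relays\\
$\alpha$, $k$ & message rate and buffer size\\
$V_j(t)$ & stamp of peer $j$ at time $t$\\
$c$, $c_\infty$ & coverage of $r$ without and with a server\\
$J$, $\kappa$ & rates of trips and of handovers\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

\section{IME model and identical relays}\label{model}

\subsection{The model in terms of stamps}

The peers are independent stationary two-state Markov chains. Peer $j$ arrives at rate $\lambda_j$ and departs at rate $\mu_j$, both positive and finite. Its online sessions are closed intervals. The source $s$ generates messages as an independent Poisson process of rate $\alpha$, whether or not it is online, and keeps the last $k$. At every moment the online peers all hold the $k$ newest messages in the union of their buffers.

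Fix a receiver $r\ne s$ and call the other $M=N-2$ peers \emph{relays}. Let $c$ be the long-run fraction of messages that ever enter the buffer of $r$. The average coverage in~\cite{ho} is one plus the sum of these fractions over all receivers.

An interval $[g,t]$ \emph{connects} $s$ to $j$ if there are peers $s=j_0,\dots,j_n=j$ and times $g\le t_1\le\dots\le t_n\le t$ such that $j_{i-1}$ and $j_i$ are both online at $t_i$. The \emph{stamp} $V_j(t)$ is the largest such $g$, with $V_s(t)=t$. Stamps never decrease, and online peers share the largest of their stamps. The buffer of $j$ consists of the last $k$ messages generated by time $V_j(t)$, because merging two buffers of this form gives the later one.

Let $Z$ be the set of values taken by $V_r$. Consider a typical message, generated at time $0$. Its $k$-th successor is generated at an Erlang$(k,\alpha)$ time $x$, independent of the churn, and so
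\begin{equation}\label{hit}
c=\PP\big[Z\cap[0,x)\ne\emptyset\big].
\end{equation}
Call a peer \emph{old}, \emph{current} or \emph{new} when its stamp is below $0$, in $[0,x)$, or at least $x$, respectively. The message is received exactly when $r$ is current at some time.

The system is \emph{empty} when all $N$ peers are offline. We repeatedly use the fact that the common stamp of the online peers can decrease only across an empty period.

\subsection{Coverage with a server}

Let $\sigma$ and $\sigma'$ be the first times from $0$ and from $x$ onward at which $s$ is online, and put $\ell=\sigma'-\sigma$. Let $\tau$ be the first time from $\sigma$ onward at which $r$ is online. With a server, $r$ stops being old at $\tau$, and it is then current exactly when $\tau<\sigma'$. Hence
\begin{equation}\label{server}
c_\infty=\PP[\tau<\sigma']=\E\big[\mathbf 1_{\{\ell>0\}}\,(1-q_re^{-\lambda_r\ell})\big],
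\end{equation}
which does not depend on the relays.

\subsection{Coverage without a server}

In the rest of this section all relays have rates $\lambda,\mu$ and probabilities $p,q$. All parameters other than $M$ are fixed, and $C$ denotes a constant that may depend on them. Put
\[
F(t)=1-e^{-\lambda t},\quad \beta(t)=p\,(1-e^{-(\lambda+\mu)t}),\quad \psi(t)=q_s(1-e^{-(\lambda_s+\mu_s)t}).
\]
Here $\beta(t)$ is the probability that an offline relay is online $t$ later, and $\psi(t)$ is the probability that an online source is offline $t$ later. Both $\psi/\beta$ and $\psi/F$ are bounded.

The relays enter their all-offline state at rate $Mp\mu q^{M-1}=M\lambda q^M$. Seen backward from such an entrance they are, by reversibility, independent chains with one starting online and the rest offline.

Call the message \emph{lost} if $\tau<\sigma'$ and it is not received, and \emph{gained} if $\tau\ge\sigma'$ and it is received. By Eq.~\ref{server},
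\begin{equation}\label{diff}
c-c_\infty=\PP[\text{gained}]-\PP[\text{lost}].
\end{equation}

\subsubsection{Lost messages}

Let $\tau'$ be the first transition of $s$ or $r$ after $\tau$. If the message is lost, then $r$ is old throughout $[\tau,\sigma')$. In particular $s$ is offline at $\tau$, so $\tau'\le\sigma'$. It follows that an empty period begins at some $u\in(\sigma,\tau)$, by a departure of a relay or of $s$. It also follows that no relay is online at both $\sigma$ and $\tau'$, since such a relay would meet $r$ just before $\tau'$.

Condition on $x$ and the paths of $s$ and $r$. A relay that is offline at $u$ is online at both $\sigma$ and $\tau'$ with probability $\pi_u=\beta(u-\sigma)\beta(\tau'-u)$. Counting the possible times $u$ gives
\begin{multline*}
\frac{\PP[\text{lost}]}{q^M}\le\E\int_\sigma^\tau\mathbf 1_{\{s\text{ offline at }u\}}\,M\lambda(1-\pi_u)^{M-1}du\\
+\E\sum_{\substack{u\in(\sigma,\tau)\\ s\text{ departs at }u}}(1-\pi_u)^M .
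\end{multline*}
The integrand and the summands tend to zero, and the number of summands has finite mean. The integrand is at most $\lambda/\pi_u$. Given that $s$ is offline at $u$ and $u<\tau$, the time $\tau'-u$ includes at least two holding times of the pair $(s,r)$, so $1/\beta(\tau'-u)$ has bounded conditional mean. The dominating function therefore has expected integral at most
\[
C\int_0^\infty e^{-\lambda_ry}\,\frac{\psi(y)}{\beta(y)}\,dy<\infty .
\]
By dominated convergence,
\begin{equation}\label{lost}
\PP[\text{lost}]=o(q^M).
\end{equation}

\subsubsection{Starting from an empty system}

Consider an empty system in which $r$ is old, $s$ is new, $a$ relays are new and $b-a$ relays are current. Let $\phi(a,b)$ be the probability that $r$ ever becomes current.

\begin{lemma}\label{restart}
For large $M$ we have $\phi(a,b)\le C/(1+a)$. If $a/M\to f>0$ and $b/M\to f'$, then
\[
M\phi(a,b)\to\frac{\lambda_r}{\lambda}\Big(\frac1f-\frac{f}{f'^2}\Big).
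\]
\end{lemma}

\begin{proof}
From any initial state, the probability that at most one relay is online at time $t$ is at most
\[
\gamma_M(t)=\min\{1,M(1-\beta(t))^{M-1}\},
\]
which tends to zero for $t>0$. So a nonempty system with $r$ offline becomes empty before $r$ arrives with probability at most
\[
\epsilon_M=\max(\mu,\mu_s)\int_0^\infty e^{-\lambda_rt}\gamma_M(t)\,dt\to0 .
\]

Let $X_r$, $X_c$ and $X_n$ be the first arrival times of $r$, of an initially current peer and of an initially new peer. They are independent exponentials with rates $\lambda_r$, $(b-a)\lambda$ and $\rho=a\lambda+\lambda_s$. If $X_n<X_r$, then $r$ can become current only if the system empties between these times. Writing $\phi^*$ for the maximum of $\phi$ over states with at least $a$ new relays, we get
\[
\phi^*\le\frac{\lambda_r}{\lambda_r+\rho}+\epsilon_M\phi^* .
\]
This proves the first claim. It also shows that the case $X_n<X_r$ contributes $o(1/M)$ when $a/M\to f>0$.

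Suppose that $X_r<X_n$. If neither $r$ nor the first current relay to arrive departs before $X_n$, then $r$ becomes current exactly when $X_c<X_n$. The probability that $X_r<X_n$ and such a departure occurs is at most $\lambda_r(\mu_r+\mu)\E X_n^2=O(M^{-2})$. Finally,
\begin{align*}
\PP[X_r<X_n,\ X_c<X_n]&=\E\big[(1-e^{-\lambda_rX_n})(1-e^{-(b-a)\lambda X_n})\big]\\
&=\lambda_r\Big(\frac1\rho-\frac{\rho}{(b\lambda+\lambda_s)^2}\Big)+O(M^{-2}).\qedhere
\end{align*}
\end{proof}

\subsubsection{Gained messages}

Now let $u$ be the start of the first empty period after $\sigma'$. If $\sigma'\le\tau\le u$, then $r$ passes directly from old to new. By the strong Markov property,
\[
\PP[\text{gained}]=\E\big[\mathbf 1_{\{u<\tau\}}\phi(a,b)\big],
\]
with $a$ and $b$ counted at time $u$. The part of this expectation in which $u$ is a relay departure equals
\begin{equation}\label{palm}
q^M\lambda q_r\,\E\int_0^\infty e^{-\lambda_r(\ell+z)}\,\mathbf 1_{\{s\text{ offline at }\sigma'+z\}}\;\E_z\big[\mathbf 1_{G}\,M\phi(a,b)\big]\,dz .
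\end{equation}
Here $\E_z$ is conditional on $x$, on the path of $s$, on $r$ being offline throughout $[\sigma,\sigma'+z]$, and on the relays entering their all-offline state at $\sigma'+z$. The event $G$ is that the system is never empty in $[\sigma',\sigma'+z]$.

Run the relays backward from $\sigma'+z$. On $G$, the new relays are those online at some time in $[\sigma',\sigma'+z]$. The number of relays online in that interval has law $1+\mathrm{Bin}(M-1,F(z))$. By Lemma~\ref{restart} the inner expectation is at most $C/F(z)$, and the event $a<MF(z)/2$ contributes $o(1)$ to it.

Except with probability $\mu\int_0^{\ell+z}\gamma_M(t)\,dt=o(1)$, some relay is online at each time in $[\sigma,\sigma'+z]$. Then $G$ holds, and $b$ counts the relays online at some time in this longer interval. Thus $a/M\to F(z)$ and $b/M\to F(z+\ell)$ in probability, and Lemma~\ref{restart} gives the limit of the inner expectation.

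Given $\ell$, the source is offline at $\sigma'+z$ with probability $\psi(z)$. Since $\psi/F$ is bounded, dominated convergence shows that Eq.~\ref{palm} is $(K+o(1))q^M$, where
\begin{equation}\label{K}
K=\lambda_rq_r\,\E\int_0^\infty e^{-\lambda_r(\ell+z)}\,\psi(z)\Big(\frac1{F(z)}-\frac{F(z)}{F(z+\ell)^2}\Big)dz .
\end{equation}
The same binomial estimate bounds the part in which $u$ is a departure of $s$ by
\[
q^M\int_0^\infty\mu_se^{-\lambda_rz}\min\Big\{1,\frac{C}{MF(z)}\Big\}dz=o(q^M).
\]

\subsubsection{Total coverage equation}

The integrand in Eq.~\ref{K} is zero when $\ell=0$ and positive when $\ell>0$, and the latter has positive probability. Together with Eqs.~\ref{diff} and~\ref{lost} this gives our first result.

\begin{theorem}\label{t1}
Fix $\alpha$, $k$, the rates of $s$ and $r$, and common rates $\lambda,\mu$ for the relays. As $N\to\infty$,
\[
c=c_\infty+(K+o(1))\Big(\frac{\mu}{\lambda+\mu}\Big)^{N-2},
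\]
where $K\in(0,\infty)$ is given by Eq.~\ref{K}. In particular, for all sufficiently large $N$, $c$ exceeds $c_\infty$ and is strictly decreasing in $N$.
\end{theorem}

The last claim holds because successive values of $c$ differ by $(Kp+o(1))q^{N-2}$. Giving $s$ and $r$ the rates $\lambda,\mu$ yields exactly the single source system of~\cite{ho}.

\section{Peers with different rates}\label{upper}

We now allow arbitrary rates and any $N\ge3$. From here on all implied constants are absolute.

\subsection{Trips, spells and handovers}

The set $Z$ consists of the left endpoints of the intervals that connect $s$ to $r$ and are minimal under inclusion. Such an interval is either a single time at which $s$ and $r$ are both online, or it has positive length and contains no such time. In the second case we call it a \emph{trip}. Let $J$ be the rate of trips.

Three kinds of period are determined by $s$ and $r$ alone.
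\begin{itemize}
\item A \emph{receiver spell} starts when $r$ arrives while $s$ is offline, and ends at the next transition of either. These occur at rate $q_sq_r\lambda_r$. Their lengths are exponential with rate $m_r=\mu_r+\lambda_s$.
\item A \emph{source spell} ends when $s$ departs while $r$ is offline, and starts at the previous transition of either. These occur at rate $q_sq_r\lambda_s$. Their lengths are exponential with rate $m_s=\mu_s+\lambda_r$.
\item A \emph{handover} is a period with both offline that starts with a departure of $s$ and ends with an arrival of $r$. It joins a source spell to a receiver spell. These occur at rate $\kappa=q_sq_r\lambda_s\lambda_r/(\lambda_s+\lambda_r)$.
\end{itemize}
At the start of a trip $s$ is online, at its end $r$ is online, and they do not meet during it. So it starts in a source spell and ends in a receiver spell. Let $A$ be the mean number of trips that start in a typical source spell, and $B$ the mean number that end in a typical receiver spell. Then $J=q_sq_r\lambda_sA=q_sq_r\lambda_rB$, and hence
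\begin{equation}\label{AB}
\lambda_sA=\lambda_rB,\qquad J/\kappa=A+B .
\end{equation}

\begin{lemma}\label{reduce}
For all $\alpha$ and $k$, $c\le(2+J/\kappa)\,c_\infty$.
\end{lemma}

\begin{proof}
Condition on $x$ in Eq.~\ref{hit}, and write $c(x)$ and $c_\infty(x)$ for the conditional probabilities. The probability that $s$ and $r$ meet in $[0,x)$ is at most $c_\infty(x)$, so $c(x)\le c_\infty(x)+\min\{1,Jx\}$.

With a server, the start of every handover lies in $Z$. Let $X$ count these starts in $[0,x)$, so that $\E X=\kappa x$. At the end of a handover $s$ is offline and $r$ is online. At any given later time, $s$ is therefore online with probability at most $p_s$, and independently $r$ is offline with probability at most $q_r$. Further handovers thus start with intensity at most $\mu_sp_sq_r\lambda_r/(\lambda_s+\lambda_r)=\kappa$. This gives $\E X(X-1)\le(\kappa x)^2$, and by Cauchy--Schwarz
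\[
c_\infty(x)\ge\PP[X>0]\ge\frac{\kappa x}{1+\kappa x}.
\]
Hence $\min\{1,Jx\}\le(1+J/\kappa)\,c_\infty(x)$. Now average over $x$.
\end{proof}

\subsection{Trips in a single spell}

Consider a receiver spell that starts at time $0$, and condition on the past. Let $v_1>v_2>\cdots$ be the distinct stamps of relays that exceed $V_r(0)$. Their holders are all offline. Let $w_i$ be the total arrival rate of the holders of $v_i$, and put $W_i=w_1+\dots+w_i$.

At most one trip ends at time $0$. Any other trip that ends in the spell starts at some $v_i$. That trip occurs exactly when a holder of $v_i$ arrives before any holder of a larger stamp and before the spell ends, which has probability $w_i/(m_r+W_i)$. Comparison with $\int dy/y$ gives, for $0<w\le\Lambda$,
\begin{equation}\label{records}
\sum_i\frac{w_i}{m_r+W_i}\le\ln\Big(1+\frac{\Lambda}{m_r}\Big),\qquad
\sum_{i:\,W_i\ge w}\frac{w_i}{m_r+W_i}\le1+\ln\frac{\Lambda}{w}.
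\end{equation}
The first sum could be of order $N$ if faster relays held older stamps. The next lemma shows that the dynamics rule this out on average.

\begin{lemma}\label{fresh}
Let $R\ge2N$. Given the past, the mean number of trips that end in a receiver spell is at most $2+\ln R+Y$, where $Y\ge0$ is determined by the past and has mean at most $2N/R$ for a typical spell.
\end{lemma}

\begin{proof}
If $\lambda_s\ge\Lambda/R$, then $m_r\ge\Lambda/R$, and the first bound in Eq.~\ref{records} suffices with $Y=0$. Assume that $\lambda_s<\Lambda/R$, and let $Y$ count the $i$ with $W_i<\Lambda/R$. By the second bound in Eq.~\ref{records}, it remains to estimate $\E Y$.

Call a relay \emph{fast} if its arrival rate is at least $\Lambda/R$, and \emph{slow} otherwise. The fast relays have total rate at least $\Lambda/2$. If $v$ is a stamp counted by $Y$, then $r$ and all fast relays have stamps below $v$ at time $0$.

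A meeting of $s$ with some peer $j$ must have ended at time $v$, since otherwise every copy of the stamp $v$ would have been superseded at once. Afterwards $s$ and $j$ both have stamps at least $v$. So $j$ is a slow relay, and no fast relay meets $s$ or $j$ during $[v,0]$.

Fix a slow relay $j$ and run time backward from $0$. The source and the relays remain independent chains with the same rates, and $s$ starts offline. Let $\zeta$ be the first time at which a fast relay meets $s$ or $j$. Before $\zeta$, whenever exactly one of $s$ and $j$ is online, all fast relays are offline, so $\zeta$ occurs at rate at least $\Lambda/2$. The mean total time spent in this situation is at most $2/\Lambda$. Meetings of $s$ and $j$ begin only from this situation, and at rate less than $\Lambda/R$. On average at most $2/R$ of them begin before $\zeta$. Summing over $j$ gives $\E Y\le2N/R$.
\end{proof}

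Reversing time and exchanging $s$ with $r$ maps trips to trips and source spells to receiver spells. Thus Eq.~\ref{records} and Lemma~\ref{fresh} also apply to trips that start in a source spell, with $m_s$ in place of $m_r$ and with conditioning on the future. Put $y_s=\Lambda/m_s$ and $y_r=\Lambda/m_r$. Taking $R=2N$ gives
\begin{equation}\label{crude}
A\le1+\ln(1+y_s),\qquad B\le1+\ln(1+y_r),\qquad A,B\le\ln N+4 .
\end{equation}
This already yields $J/\kappa\le2\ln N+8$. We next remove the factor $2$.

\subsection{Trip categories}

We show that
\begin{equation}\label{sharp}
J/\kappa\le\ln N+O(\ln\ln N).
\end{equation}
We may assume that $N$ is large. Put $\omega=\ln N$. If $\lambda_s$ and $\lambda_r$ differ by a factor greater than $\omega$, or if $\min(y_s,y_r)<\omega^4$, then Eqs.~\ref{AB} and~\ref{crude} make one of $A,B$ at most $O(\ln\omega)$, and Eq.~\ref{sharp} follows. Otherwise $A+B\le2+\ln(4y_sy_r)$, which suffices if $y_sy_r<N\omega^4$. We are left with the case
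\begin{equation}\label{case}
\omega^{-1}\le\lambda_r/\lambda_s\le\omega,\qquad y_s,y_r\ge\omega^4,\qquad y_sy_r\ge N\omega^4 .
\end{equation}

The last departure of $s$ within a trip begins a handover, and we assign the trip to that handover. Then $J/\kappa$ is the mean number of trips assigned to a typical handover. Let $I$ be the source spell before this handover and $I'$ the receiver spell after it. Table~\ref{cats} divides its trips into three categories.

\begin{table}[htbp]
\caption{Trip categories}\label{cats}
\begin{center}
\begin{tabular}{cp{0.8\linewidth}}\hline\hline
1 & Starts in $I$.\\
2 & Starts before $I$ and ends in $I'$.\\
3 & Starts before $I$ and ends in a later receiver spell, before $s$ returns.\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

We use Lemma~\ref{fresh} with $R=N\omega$. By Eq.~\ref{case} there are on average at most $1+\omega$ spells of each kind per handover. All the terms $Y$ together therefore contribute $O(1)$ per handover, and we omit them below. Put
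\[
\eta=\min\{N,\,y_s/\omega^2\}\ge\omega^2,\qquad w=\frac{\eta\Lambda}{16N}.
\]

\subsubsection{Relays reached in the source spell}

Let $U$ be the set of relays that are online at some time in $I$, and let $W$ be their total arrival rate. We claim that
\begin{equation}\label{seed}
\PP[W<w]\le17/\omega^2 .
\end{equation}
First, $I$ is shorter than $\eta/\Lambda$ with probability at most $\eta/y_s\le\omega^{-2}$. Otherwise watch the relays, which are independent of $I$, for time $\eta/\Lambda$ from its start.

The relays with $\lambda_j\ge\Lambda/(2N)$ have total rate at least $\Lambda/2$. Until the relays seen online have total rate $\Lambda/4$, unseen members of this group arrive at rate at least $\Lambda/4$. Hence $W$ stochastically dominates $\min\{\Lambda/4,\,P\Lambda/(2N)\}$, where $P$ is Poisson with mean $\eta/4$. Chebyshev's inequality gives $\PP[P<\eta/8]\le16/\eta$, and Eq.~\ref{seed} follows.

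\subsubsection{Number of trips in each category}

\emph{Category 1.} Whether a source spell is followed by a handover is determined by its future, so the reversed bounds apply to $I$. The mean number of these trips is at most
\[
\min\{1+\ln(1+y_s),\ 2+\ln R\}\le\ln\eta+O(\ln\omega).
\]

\emph{Category 2.} Condition on the past at the start of $I'$. If $v_i$ precedes $I$, then every member of $U$ has a larger stamp, so $W_i\ge W$. When $W\ge w$, Eq.~\ref{records} bounds the conditional mean by $2+\ln(\Lambda/w)$. When $W<w$ we use Lemma~\ref{fresh}. The mean is at most
\[
2+\ln\frac{16N}{\eta}+\frac{17}{\omega^2}(2+\ln R)=\ln\frac N\eta+O(1).
\]

\emph{Category 3.} If a member of $U$ is online at some time in $I'$, then the stamp of $r$ reaches the start of $I$, and this category is empty. By Eqs.~\ref{case} and~\ref{seed}, that fails with probability at most
\[
\frac{17}{\omega^2}+\frac{m_r}{w}=\frac{17}{\omega^2}+16\max\Big\{\frac1{y_r},\frac{N\omega^2}{y_sy_r}\Big\}\le\frac{33}{\omega^2}.
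\]
Given the past at the end of $I'$, the mean number of further arrivals of $r$ before $s$ returns is at most $\lambda_r/\lambda_s\le\omega$. Applying Lemma~\ref{fresh} at each of them bounds the mean by $33\,\omega^{-1}(2+\ln R)=O(1)$.

\subsection{Total coverage bound}

When the three categories are added, the terms $\ln\eta$ cancel and we obtain Eq.~\ref{sharp}. Lemma~\ref{reduce} turns this into a bound on coverage.

\begin{theorem}\label{t2}
There is an absolute constant $C$ such that, for every $N\ge3$, all peer rates, all $\alpha$ and $k$, and every receiver,
\[
c\le(\ln N+C\ln\ln N)\,c_\infty .
\]
\end{theorem}

\section{Extremal populations}\label{lower}

Fix $N$ and $k$. The receiver gets messages at rate $\alpha c$. A jump of $V_r$ of size $\Delta$ delivers on average
\[
h(\Delta)=\E\min\{k,\mathrm{Poisson}(\alpha\Delta)\}
\]
messages, and $h(\Delta)$ increases to $k$ as $\alpha\to\infty$.

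With a server, $r$ receives the messages generated while it meets $s$. Apart from these, it receives at most $k$ messages at the start of each such meeting and at the end of each handover. Hence
\begin{equation}\label{serverrate}
\alpha c_\infty\le\alpha p_sp_r+k\,p_sp_r(\mu_s+\mu_r)+k\kappa .
\end{equation}

\subsection{One receiver}\label{one}

Give $s$ and $r$ arrival rate $\varepsilon$ and departure rate $1-\varepsilon$, so that $m_s=m_r=1$. Give the relays rates $\lambda,\mu$. We take the limits $\mu\to\infty$, $\varepsilon\to0$, $\alpha\to\infty$ and $\lambda\to\infty$, in that order. Since $p_sp_r=\varepsilon^2$ and $\kappa\sim\varepsilon/2$, Eq.~\ref{serverrate} gives $\limsup\alpha c_\infty/\kappa\le k$.

Consider a typical handover with its spells $I$ and $I'$. As $\mu\to\infty$ the relays make instantaneous visits at the times of independent Poisson processes of rate $\lambda$. The probability that two of them meet between the start of $I$ and the end of $I'$ tends to zero.

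Let $D$ be the event that every relay visits in both $I$ and $I'$. On $D$ the relays enter $I'$ with distinct stamps, namely their last visits in $I$, and all of these exceed the stamp of $r$. Their first visits in $I'$ come in an independent uniform order, and $V_r$ jumps at each record. There are $H_M$ records on average.

Each jump is at least $\delta$, the smallest spacing among these stamps and the start of $I$. After the first limit, $\alpha c/\kappa$ is therefore at least $H_M\E[h(\delta)\mathbf 1_D]$, which does not depend on $\varepsilon$. This tends to $kH_M\PP[D]$ as $\alpha\to\infty$, and $\PP[D]\to1$ as $\lambda\to\infty$. Thus $\liminf c/c_\infty\ge H_M$.

\subsection{All receivers}

Put $n=N-1$ and $\omega=\ln n$, with $n$ large. Give all $n$ peers other than the source arrival rate $1$ and departure rate $\mu$. Give the source $\lambda_s=\mu^{-2}$ and $\mu_s=\omega$, and let $\nu=p_s\mu_s$ be the rate of its sessions. We let $\mu\to\infty$ and then $\alpha\to\infty$. By Eq.~\ref{serverrate},
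\begin{equation}\label{allserver}
\limsup\alpha c_\infty/\nu\le k\,(1+1/\omega).
\end{equation}

In the first limit, the peers that visit during a source session leave it with distinct stamps, which we call \emph{seeds}. A peer that holds no seed of this session is \emph{blank}. The source then stays offline for a time of order $\mu^2$.

A busy period of the other peers contains two sessions with probability asymptotic to $(n-1)/\mu$, and more than two with probability $o(1/\mu)$. So, with probability tending to one, at least
\[
T=\Big\lfloor\frac n2(\ln n-\ln\ln n)\Big\rfloor
\]
meetings occur before the source returns. By symmetry, the first $T$ converge in law to independent uniform pairs, independent of the seeds. Each moves one peer up to a seed, unless both peers are blank or both hold the same seed. We bound these two exceptions.

\subsubsection{Both peers are blank}

The session lasts at least $\omega^{-2}$ with probability at least $1-1/\omega$. By Chebyshev's inequality there are therefore at least $n/(4\omega^2)$ seeds with probability $1-O(1/\omega)$.

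While exactly $i$ peers are not blank, $1\le i<n$, the mean number of meetings of two blank peers is $\binom{n-i}{2}/(i(n-i))\le n/(2i)$. The mean number of such meetings among the first $T$ is thus at most
\[
\sum_{n/(4\omega^2)\le i<n}\frac n{2i}+O(T/\omega)=O(n\ln\ln n).
\]

\subsubsection{Both peers hold the same seed}

Let $S_j(t)$ be the number of peers, including $j$, that can be reached from $j$ through the first $t$ meetings in time order. No seed has more than $\max_jS_j(t)$ holders. So meeting $t+1$ joins two holders of one seed with probability at most $\E\max_jS_j(t)/n$.

At each meeting $S_j$ grows by one with probability at most $2S_j/n$. Consequently the mean of $S_j(S_j+1)\cdots(S_j+d-1)$, which starts at $d!$, grows by a factor of at most $1+2d/n$. With $d=\lceil\ln n\rceil$ we obtain
\[
\E\max_jS_j(t)\le\big(n\,d!\,e^{2dt/n}\big)^{1/d}\le e\,d\,e^{2t/n}.
\]
Summing over $t<T$, the mean number of these meetings is at most $\frac12e\,d\,e^{2T/n}=O(n)$.

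\subsubsection{Total coverage ratio}

The remaining meetings number $\frac n2(\ln n-O(\ln\ln n))$ on average, and by symmetry their jumps are shared equally among the $n$ peers. Each jump is at least the smallest spacing among the seeds and the start of the session, so its mean yield tends to $k$ messages as $\alpha\to\infty$. Hence
\[
\liminf\alpha c/\nu\ge k\big(\tfrac12\ln n-O(\ln\ln n)\big).
\]
We compare this with Eq.~\ref{allserver}, and collect the results of this section.

\begin{theorem}\label{t3}
Let $k\ge1$ and $N\ge3$.
\begin{enumerate}
\item[(a)] The supremum of $c/c_\infty$ over all peer rates and $\alpha$ is at least $H_{N-2}$. With Theorem~\ref{t2}, it equals $\ln N+O(\ln\ln N)$.
\item[(b)] There are peer rates, identical for all peers other than the source, and a message rate $\alpha$ for which every receiver has $c/c_\infty\ge\frac12\ln N-O(\ln\ln N)$.
\end{enumerate}
\end{theorem}

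\subsection{General relay processes}

The logarithm depends on the relays being memoryless. Keep $s$ and $r$ as before, but let the relays follow arbitrary independent stationary schedules with finitely many transitions in bounded intervals. Then the supremum of $c/c_\infty$ lies between $(N-2)/2$ and $N$.

For the upper bound, the trips assigned to a handover start at distinct stamps held by relays when it begins, so $J\le M\kappa$. The proof of Lemma~\ref{reduce} is unchanged and gives $c\le Nc_\infty$.

For the lower bound, repeat Section~\ref{one} with relays that make short visits with period $1/\lambda$ and independent uniform phases. Measure phase in $[0,1)$ from the end of $I$, and let $I'$ start at phase $\theta$. The handover has exponential length, so $\E\theta\le\frac12$. Both spells last a full period with probability tending to one. In that case the relays with phase above $\theta$ visit $r$ first, in increasing order of stamp. This gives at least $M/2$ jumps on average.

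\section{Conclusion}\label{concl}

The mean field coverage of the single source IME model is not an upper bound. Sufficiently large populations of identical peers always exceed it, although by an exponentially small amount. Populations with different exponential rates can exceed it by a factor of $(1+o(1))\ln N$ and by no more. The excess arises after an empty period, when returning peers can pass on older messages before the newest one suppresses them. Our extremal examples use widely separated rates and have small absolute coverage. A large ratio necessarily requires $c_\infty$ to be small.

Questions that remain open include: (\emph{i}) the best constant, between $\frac12$ and $1$, when all receivers must lose the same factor; (\emph{ii}) the largest loss that adding ordinary peers can cause; and (\emph{iii}) the corresponding results for several sources and for Pareto session lengths.

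\end{document}
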